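# The Price of a Hidden Follower in Leader-Follower MDP with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader-follower linear MDP, two players with different rewards move one after the other at every step. Ghosh (2023) obtained regret $\tilde O(\sqrt{d^3H^4K})$ for both players over $K$ episodes of length $H$ with $d$-dimensional features, and asked what happens when the leader cannot see the follower's actions or rewards. We determine the optimal regret exponents in each case, for bounds that are at most polylogarithmic in the number of actions. If either the actions or the rewards are visible, the same rate is attainable. If both are hidden, regrets $K^{\rho_l}$ for the leader and $K^{\rho_f}$ for the follower are attainable *if and only if* $\rho_f\ge 1/2$ and $2\rho_l+\rho_f\ge 2$. The best common rate is therefore $K^{2/3}$, and a follower with regret $\sqrt K$ forces regret $K^{3/4}$ on the leader. The lower bound uses three states. It applies to every pair of algorithms, even when the follower knows the model and tries to signal it. The matching algorithm is deterministic and model-free, and its regret does not depend on the numbers of states and actions.

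## 1 Introduction

A regulator, a platform or a utility company often acts first and leaves another party to respond. It sees what the interaction earned it, but may see neither the response nor what the other party gained. Learning is then difficult, because a poor outcome may come from a poor decision or from an unfavorable response.

Ghosh (2023) studied such interactions in a linear MDP, with a leader that observes the follower's actions and rewards. Each player is compared with its best response to the policy that the other player uses. Both regrets are $\tilde O(\sqrt{d^3H^4K})$, and the action sets enter only through logarithms. That paper leaves open the cases in which the follower's actions, rewards, or both are hidden.

Hardness results against an arbitrary opponent do not settle these cases. The two algorithms are designed together, so the follower can encode messages in the leader's rewards. It can also lower the leader's benchmark at no cost, by planning to punish actions that the leader never takes. A lower bound must survive both devices. We therefore ask:

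> *Which pairs of regrets can two jointly designed learners attain when the follower is hidden from the leader?*

**Our Contribution**:

- If the follower's regret is at most $R$, the leader's worst-case regret is $\Omega(\sqrt{dH^4}\,K/\sqrt R)$ (Theorem 1). Already for $d=8$ and $H=2$, some player has regret $\Omega(K^{4/7})$.
- For every $n\le K$, one pair of algorithms has leader regret $\tilde O(\sqrt{d^3H^4}\,K/\sqrt n)$ and follower regret $\tilde O(Hn+\sqrt{d^3H^4K})$ (Theorem 2). Together, the two bounds give the whole frontier of exponents (Corollary 1).
- Revealing either the follower's actions or its rewards restores $\tilde O(\sqrt{d^3H^4K})$ for both players (Theorem 3).
- With both hidden, an $\epsilon$-equilibrium can still be learned in $\tilde O(d^3H^4/\epsilon^2)$ episodes (Corollary 2).

**Related Literature**: Kao et al. (2022) obtain $\sqrt K$ regret with hidden follower actions in tabular games with a common reward. Their bound is polynomial in the numbers of actions. Yu and Chen (2024) give gap-dependent convergence results for finite general-sum games. Tian et al. (2021), Liu et al. (2026) and Ito et al. (2026) study one learner facing an arbitrary unobserved opponent.

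The closest lower bounds are those of Zhao et al. (2023) and Donahue et al. (2024). Zhao et al. show that a best-responding follower can flatten the leader's linear reward and make learning exponentially hard. We use this masking idea. Their follower, however, must best respond in every round, and their difficulty disappears when it may deviate. Donahue et al. prove a $K^{2/3}$ rate for a relaxed Stackelberg value. That benchmark is hard even with observed actions, whereas ours becomes hard only when both observations are missing. Paying regret for information also produces the exponent $2/3$ in partial monitoring (Cesa-Bianchi et al., 2006).

Our base learner combines LSVI-UCB (Jin et al., 2020), parameter rounding (Xie et al., 2020; Zhong et al., 2021) and rare updates (Abbasi-Yadkori et al., 2011; Wang et al., 2021). Signaling through play is familiar from multi-player bandits (Boursier and Perchet, 2019; Huang et al., 2022). The new step is to find a channel that is cheap for the leader in an unknown MDP, whenever one is needed.

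## 2 Leader-Follower MDP Game

**The Model**: There is a state space $\mathcal S$, and there are finite action sets $\mathcal A$ and $\mathcal B$. Each of $K$ episodes starts at a fixed state $x_1$ and has $H$ steps. At step $h$ the leader sees $x_h$ and chooses $a_h\in\mathcal A$. The follower sees $(x_h,a_h)$ and chooses $b_h\in\mathcal B$. Player $j\in\{l,f\}$ receives the deterministic reward $r_{j,h}(x_h,a_h,b_h)\in[-1,1]$, and $x_{h+1}\sim\mathbb P_h(\cdot\mid x_h,a_h,b_h)$.

**Policy and Value function**: Before episode $k$, the players choose Markov policies $\pi^k_{l,h}(a\mid x)$ and $\pi^k_{f,h}(b\mid x,a)$. Each uses its own past observations and possibly private or shared randomness. For a pair $\pi=(\pi_l,\pi_f)$, let $V^\pi_{j,h}(x)$ be the expected reward of player $j$ from state $x$ at step $h$ onward. Put $V_j^\pi=V_{j,1}^\pi(x_1)$.

**Information Structure**:

**Assumption 1 (hidden follower).** The leader observes only the states, its own actions and its own rewards. The follower observes the states and the actions and rewards of both players.

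**Learning Metric**: The regrets are
$$\mathrm{Reg}_l=\sum_{k=1}^K\Big(\max_{\pi_l}V_l^{\pi_l,\pi_f^k}-V_l^{\pi^k}\Big),\qquad \mathrm{Reg}_f=\sum_{k=1}^K\Big(\max_{\pi_f}V_f^{\pi_l^k,\pi_f}-V_f^{\pi^k}\Big).$$
Every summand lies in $[0,2H]$. Ghosh (2023) conditions the follower's summand on the leader's first action. That version has the same expectation, and it is identical to ours when the leader is deterministic. All our results thus hold for both versions.

**Leader-follower Linear MDP**:

**Assumption 2.** There is a known map $\phi:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$\mathbb P_h(\cdot\mid x,a,b)=\langle\phi(x,a,b),\mu_h(\cdot)\rangle,\qquad r_{j,h}(x,a,b)=\langle\phi(x,a,b),\theta_{j,h}\rangle .$$
The unknown parameters satisfy $\|\theta_{j,h}\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\sup|V|$ for all bounded $V$.

**Definition 1.** A pair $(\rho_l,\rho_f)\in[0,1]^2$ is *achievable* if for all $d,H$ there is $C=C(d,H)$ with the following property. For every $K$ and every feature map, some pair of algorithms satisfies
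$$\mathbb E\,\mathrm{Reg}_j\le C\,K^{\rho_j}\log^C(3K|\mathcal A||\mathcal B|),\qquad j=l,f,$$
in every linear MDP with that feature map.

## 3 Proposed Construction and Algorithm

**The password game**: Fix integers $H\ge2$, $m\ge1$ and $q\ge2$. Put $s=q-1$ and fix $0<\gamma\le1/(2s)$. Let
$$\mathcal S=\{\circ,+,-\},\qquad x_1=\circ,\qquad\mathcal A=\{0,\dots,s\}^m,\qquad\mathcal B=[m]\times[s].$$
For $\omega,a\in\mathcal A$ and $b=(i,z)\in\mathcal B$, set $y=(a_i+z)\bmod q$, so that $y\neq a_i$. Define
$$g_\omega(a,b)=\frac{\omega_i-y}{a_i-y}\in[-s,s].$$
Each step $h$ has an unknown password $\omega^h\in\mathcal A$. At state $\circ$ and step $h$, with $g=g_{\omega^h}(a,b)$,
$$r_{l,h}=0,\qquad r_{f,h}=-\frac{g^2}{4s^2},\qquad\mathbb P_h(\circ\mid\circ,a,b)=1-\frac1H,\qquad\mathbb P_h(\pm\mid\circ,a,b)=\frac{1\pm\gamma g}{2H}.$$
The states $\pm$ are absorbing. At each step they pay $\pm1$ to the leader and $0$ to the follower.

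For $q=2$ we have $g_\omega(a,b)=\mathbf 1\{a_i=\omega_i\}$. The leader submits a bit string, and the follower inspects one position, hoping to find a mistake.

**The base learner**: For $p\in(0,1)$, put
$$\iota=\log(10dHK/p),\quad\beta=5dH\sqrt\iota,\quad G=50\sqrt{d^3H^4\iota^3},\quad M=\lceil8d^2H^2\iota^2\rceil .$$
A run of Algorithm 1 numbers and uses only its own episodes. We write $\phi_h^t=\phi(x_h^t,a_h^t,b_h^t)$, and ties are broken in a fixed order.

> **Algorithm 1: Rounded LSVI-UCB.** In episode $k$:
>
> 1. Let $\Lambda_h^k=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$. An *update* occurs if $k=1$, or if some $\det\Lambda_h^k$ exceeds twice its value at the last update.
> 2. At an update, set $V_{j,H+1}=0$. For $h=H,\dots,1$ and both $j$:
>    - Compute $w_{j,h}=(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^t\,[r_{j,h}^t+V_{j,h+1}(x_{h+1}^t)]$.
>    - Round the entries of $w_{j,h}$ toward zero to multiples of $1/(dK)$, giving $\tilde w_{j,h}$. Round those of $(\Lambda_h^k)^{-1}$ toward zero to multiples of $1/(dK^2)$, giving $U_h$.
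>    - Let $Q_{j,h}$ be $\langle\phi,\tilde w_{j,h}\rangle+\beta\sqrt{|\phi^\top U_h\phi|}+2\beta/K$, clipped to $[-(H-h+1),\,H-h+1]$.
>    - Set $\tau_h(x,a)=\arg\max_bQ_{f,h}(x,a,b)$ and $\sigma_h(x)=\arg\max_aQ_{l,h}(x,a,\tau_h(x,a))$.
>    - Set $V_{j,h}(x)=Q_{j,h}(x,\sigma_h(x),\tau_h(x,\sigma_h(x)))$.
> 3. Play the most recently computed pair $(\sigma,\tau)$.

With one dummy leader action and two equal rewards, Algorithm 1 learns a single-agent linear MDP. We call this a *solo run*.

**The hidden-follower algorithm**: Let $Y_k$ be the leader's total reward in episode $k$, which both players observe.

> **Algorithm 2.** The input is an integer $n$ with $M\le n\le K$. Put $L=\lfloor n/M\rfloor$ and $\Delta=2H\sqrt{L\iota}$. Stop when $K$ episodes have been played.
>
> **Phase 1.** For $n$ episodes, both players execute the same solo run, with action set $\mathcal A\times\mathcal B$ and reward $r_l$. The updates split these episodes into intervals. Give an interval $I$ the score
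> $$\frac1{|I|}\sum_{k\in I}Y_k-2H\sqrt{\iota/|I|}.$$
> Let $\underline v$ be the highest score, and let $(\sigma^*,\tau^*)$ be the pair played on that interval. Define the *deficit* of any later interval $I$ as $D(I)=\sum_{k\in I}(\underline v-Y_k)$.
>
> **Phase 2.** The leader plays $\sigma^*$. The follower starts a private solo run with features $\phi(x,\sigma_h^*(x),b)$ and reward $r_f$. Time is cut into blocks of $L$ episodes. The phase ends as soon as the elapsed part $I^*$ of the current block has $D(I^*)>3\Delta$.
>
> **Phase 3.** The players start Algorithm 1 on the original game. At each update they pause while the follower transmits $\tilde w_{f,1},\dots,\tilde w_{f,H}$. Each bit uses a *slot* of $|I^*|$ episodes, in which the leader plays $\sigma^*$.
> - To send 0, the follower plays $\tau^*$ throughout the slot.
> - To send 1, it replays, in order, the policies it used during $I^*$.
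>
> The leader decodes 1 exactly when the deficit of the slot exceeds $\Delta$.

## 4 Analysis

### 4.1 Main Results

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $m\ge1$, $d=3m+5$ and $H^2\le R\le cHK$. In each case below there is a family of three-state linear MDPs with a common $d$-dimensional feature map. Under Assumption 1, any pair of algorithms with $\mathbb E\,\mathrm{Reg}_f\le R$ on the whole family satisfies the stated bound on some member.

(i) If $2^m\ge1/c$, then, with $|\mathcal A|=2^m$ and $|\mathcal B|=m$,
$$\mathbb E\,\mathrm{Reg}_l\ge c\min\Big\{\frac{H^2K}{\sqrt R},\ \sqrt{H^3|\mathcal A|K}\Big\}.$$

(ii) If $2^m\ge K^2$ and $R\ge mH^2$, then, with the same action sets,
$$\mathbb E\,\mathrm{Reg}_l\ge c\,\frac{\sqrt d\,H^2K}{\sqrt R}.$$

(iii) For every $m$, with action sets satisfying $|\mathcal A||\mathcal B|\le m2^{m+11}K$,
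$$\mathbb E\,\mathrm{Reg}_l\ge c\,\frac{H^2K}{\sqrt R}\Big(\frac R{HK}\Big)^{1/(m+2)}.$$

The bounds hold even if the follower is told the model. They also hold if the leader is compared only with its security value $\max_{\pi_l}\min_{\pi_f}V_l^{\pi_l,\pi_f}$.

For fixed $H$, part (i) with $|\mathcal A|\asymp K^{1/3}$ forces regret $\Omega(K^{2/3})$ on some player, while $d$ and $|\mathcal B|$ are $O(\log K)$. For fixed $d$ and $H$, part (iii) forces regret $\Omega\big(K^{\frac23\cdot\frac{d-2}{d-1}}\big)$ on some player, as one sees by taking $R$ of this order.

**Theorem 2.** Under Assumptions 1 and 2, for every integer $1\le n\le K$ there is a pair of deterministic algorithms such that, with probability at least $1-4p$,
$$\mathrm{Reg}_l\le\frac{7GK}{\sqrt n},\qquad\mathrm{Reg}_f\le4Hn+2G\sqrt K .$$
For $n\ge M$ the pair is Algorithm 2.

Balancing the two bounds gives $\tilde O(dH^{5/3}K^{2/3})$ for both players. In comparison, Theorem 1(ii) gives $\Omega(d^{1/3}H^{4/3}K^{2/3})$ when $K/(dH)$ is large and $K\le2^{m/2}$.

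**Corollary 1.** Under Assumption 1, a pair $(\rho_l,\rho_f)\in[0,1]^2$ is achievable if and only if
$$\rho_f\ge\tfrac12\qquad\text{and}\qquad2\rho_l+\rho_f\ge2 .$$

The frontier runs from $(\rho_l,\rho_f)=(3/4,1/2)$ through $(2/3,2/3)$ to $(1/2,1)$. It arises only when both observations are missing.

**Theorem 3.** Suppose that the leader also observes either the follower's actions or the follower's rewards. Then a pair of deterministic algorithms has $\mathrm{Reg}_l,\mathrm{Reg}_f\le2G\sqrt K$ with probability at least $1-p$.

### 4.2 Outline of the Proof

**Lower bound**: The correct password gives $g=1$ whatever the follower does, so threats cannot lower the leader's benchmark. Against any other action, the follower's best response gives $g=0$, and the leader sees pure noise.

The follower can deviate in order to signal. A response with value $g$ costs it $g^2/(4s^2)$ and conveys at most $\gamma^2g^2/H$ nats. For $q=2$, a budget $R$ therefore buys $O(\gamma^2R/H)$ nats, while the passwords contain $mH$ bits. With $\gamma$ a small multiple of $H\sqrt{m/R}$, most passwords remain unknown, and the leader loses $\Omega(\gamma H)$ per episode.

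**Lemma 1.** In the password game let $N=q^m$. Let $\nu$ be an integer and put $\lambda=\frac12\log(\nu N/K)$. Suppose that
$$4s^2R\le H\nu,\qquad\frac{2^{10}K}N\le\nu\le\frac K{2^{10}},\qquad\gamma^2\le\frac{\lambda H}{64\nu}.\tag{1}$$
If $\mathbb E\,\mathrm{Reg}_f\le R$ for all passwords, then for some passwords the leader's expected regret against its security value is at least $\gamma HK/8$.

**Why rounding?**: A greedy response is discontinuous in the follower's parameters, which led Ghosh (2023) to soft-max policies. Algorithm 1 rounds all parameters *before* taking greedy actions. Its value functions then lie in a fixed finite class, so continuity is not needed. Its policies are also deterministic and short to describe.

**Lemma 2.** The following hold for Algorithm 1, even if the feature map depends on $h$.

(a) With probability at least $1-p$, for all $t\le K$, each player's regret in the first $t$ episodes is at most $G\sqrt t$.

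(b) There are at most $2dH\iota$ updates. The vectors $\tilde w_{f,h}$ of all updates can be encoded with a fixed-length code using at most $M$ bits in total.

(c) Under Assumption 1, a leader that is told these vectors at each update can compute both policies, the follower's actions and the update times.

**Why replay?**: Let $V^+=\max_\pi V_l^\pi$, where the maximum is over both policies. The leader's regret in episode $k$ is at most $V^+-V_l^{\pi^k}$. As long as its reward stays near $V^+$, it needs no information about the follower.

If its reward falls noticeably, the follower has just played a sequence of policies that the leader can tell apart from $\tau^*$. That sequence can serve as a codeword. Since Phase 2 stops as soon as the loss is detectable, each replay costs the leader little. To state this precisely, write $\bar D(I)=\sum_{k\in I}(\underline v-V_l^{\pi^k})$.

**Lemma 3.** With probability at least $1-4p$, the bound of Lemma 2(a) holds for every run within Algorithm 2, and:

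(a) $\underline v\le V_l^{\sigma^*,\tau^*}$ and $V^+-\underline v\le2G/\sqrt n$;

(b) every bit is decoded correctly;

(c) every block or slot $I$, complete or not, has $\bar D(I)\le5\Delta$.

**Remark 1.** Corollary 1 remains true if the follower cannot see the leader's rewards. The lower bound applies unchanged. For the upper bound, if $|\mathcal A|=1$ the follower simply learns alone. Otherwise the leader can send one error-free bit per episode through its first action.

In Phase 1 the leader sends the rounded weights and the index of the chosen interval. It announces the end of Phase 2 by deviating once from $\sigma_1^*(x_1)$. At each update of Phase 3, the players exchange $\tilde w_{l,h}$ and $\tilde w_{f,h}$ in the order $h=H,\dots,1$. These changes add at most $3M$ episodes, and hence at most $6HM$ to each regret.

## 5 Equilibrium Learning

Following Ghosh (2023), a distribution over policy pairs is an $\epsilon$-coarse correlated Stackelberg equilibrium ($\epsilon$-CCSE) if neither player gains more than $\epsilon$ by replacing its own component with a fixed policy. We evaluate gains at $x_1$.

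**Corollary 2.** Let $K\ge4M$ and run Algorithm 2 with $n=\lfloor K/4\rfloor$. Draw $k$ uniformly from the episodes that belong neither to Phase 1 nor to a slot. With probability at least $1-4p$, the distribution of $\pi^k$ is a $40G/\sqrt K$-CCSE.

This is the sample complexity that Ghosh (2023) obtains with a fully observed follower. Thus hiding the follower increases the regret paid during learning, but the same number of episodes still suffices for an equilibrium.

## 6 Conclusion and Future Work

We have characterized the achievable regret exponents when the follower's actions, rewards, or both are hidden. Hiding both replaces the $\sqrt K$ rate by the frontier $2\rho_l+\rho_f=2$. Our lower bounds use leader action sets that grow polynomially with $K$, so they do not exclude $\sqrt K$ bounds that are polynomial in $|\mathcal A|$.

At a given follower budget, our upper and lower bounds on the leader's regret differ by a factor $\tilde O(d\sqrt H)$. For one fixed dimension, we locate the best common exponent only between $2/3-O(1/d)$ and $2/3$. Closing these gaps and treating several followers remain open.

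## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Math. Oper. Res., 2006.
- K. Donahue, N. Immorlica, M. Jagadeesan, B. Lucier, A. Slivkins. Impact of decentralized learning on player utilities in Stackelberg games. arXiv:2403.00188, 2024.
- A. Ghosh. Provably efficient model-free RL in leader-follower MDP with linear function approximation. L4DC, 2023.
- W. Huang, R. Combes, C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. COLT, 2022.
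- S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
- J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.
- T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.
- Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
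- Y. Yu, H. Chen. Decentralized online learning in general-sum Stackelberg games. UAI, 2024.
- G. Zhao, B. Zhu, J. Jiao, M. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518, 2023.
- H. Zhong, Z. Yang, Z. Wang, M. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? arXiv preprint, 2021.

# Appendix

**Notations**: Logarithms are natural unless marked otherwise. We write $\|v\|_A=\sqrt{v^\top Av}$ and $\mathbb P_hV(x,a,b)=\mathbb E[V(x_{h+1})\mid x,a,b]$. Note that $\iota\ge\log10$. The standard facts (S1)–(S5) are stated in Appendix E.

## A Preliminary Results

### A.1 The password game is a linear MDP

For $a$, $b=(i,z)$ and $y$ as in Section 3, put $\alpha=1/(a_i-y)$ and $\kappa=-\alpha y/s$. Both lie in $[-1,1]$. With $u=\omega^h/s\in[0,1]^m$, we have $g_{\omega^h}(a,b)/s=\kappa+\alpha u_i$.

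Let $e_i$ be the $i$-th unit vector of $\mathbb R^m$, and let $e_+,e_-$ be the last two unit vectors of $\mathbb R^{3m+5}$. Define
$$\phi(\circ,a,b)=\tfrac1{\sqrt6}\,(1,\ \kappa,\ \alpha e_i,\ \kappa^2,\ \alpha\kappa e_i,\ \alpha^2e_i,\ 0,\ 0),\qquad\phi(\pm,a,b)=e_\pm .$$
These features have norm at most 1 and do not depend on $\gamma$ or the passwords. With $u^2$ the entrywise square, the game is reproduced by
$$\mu_h(\circ)=\sqrt6\,(1-\tfrac1H,0,\dots,0),\qquad\mu_h(\pm)=\tfrac{\sqrt6}{2H}(1,\pm\gamma s,\pm\gamma su,0,\dots,0)+e_\pm,$$
$$\theta_{l,h}=e_+-e_-,\qquad\theta_{f,h}=-\tfrac{\sqrt6}4\,(0,0,\mathbf 0,1,2u,u^2,0,0).$$
We have $\|\theta_{l,h}\|^2=2\le d$ and $\|\theta_{f,h}\|^2\le\frac38(1+5m)\le d$.

Now let $|V|\le1$ and $t=|V(+)-V(-)|/(2H)\in[0,1]$. Since $|V(+)+V(-)|+|V(+)-V(-)|\le2$, the first coordinate of $\int V\,d\mu_h$ has absolute value at most $\sqrt6(1-t)$. Using $\gamma s\le1/2$,
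$$\Big\|\int V\,d\mu_h\Big\|^2\le6\Big[(1-t)^2+t^2\,\frac{1+m}4\Big]+2\le6\max\Big\{1,\frac{1+m}4\Big\}+2\le3m+5 .$$
Thus Assumption 2 holds.

### A.2 Proof of Lemma 2

**Part (b).** The product $\prod_h\det\Lambda_h^k$ lies in $[1,K^{dH}]$ and more than doubles between consecutive updates. There are thus at most $1+dH\log_2K\le2dH\iota$ updates.

The regression targets are bounded by $H$ and $\|(\Lambda_h^k)^{-1}\|\le1$, so $\|w_{j,h}\|\le HK$. Every rounded entry of $\tilde w_{j,h}$ or $U_h$ therefore lies in a fixed grid with at most $3dHK^2\le e^{2\iota}$ points. An entry needs at most $4\iota$ bits. The total for the follower's vectors is at most $2dH\iota\cdot dH\cdot4\iota\le M$.

**Part (c).** Suppose inductively that the leader knows the follower's past actions. It then knows $\Lambda_h^k$, whether an update occurs, and $U_h$. Given the vectors $\tilde w_{f,h}$, it can compute $\tilde w_{l,h}$, $\tau_h$, $\sigma_h$ and $V_{l,h}$ backward in $h$. The follower's next actions are $\tau_h(x_h,a_h)$, which it therefore knows.

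**Part (a).** Each $V_{j,h+1}$ is determined by $j$ and by $2d+d^2$ rounded numbers. It thus belongs to a fixed class of at most $2e^{6d^2\iota}$ functions bounded by $H$. Apply (S1) to every member of this class and every $h$, with $\delta=pe^{-6d^2\iota}/(4H)$. Then $\log(1/\delta)\le7d^2\iota$. With probability at least $1-p/2$, at every update $k$ and for all $j,h$,
$$S=\sum_{t<k}\phi_h^t\big[V_{j,h+1}(x_{h+1}^t)-\mathbb P_hV_{j,h+1}(x_h^t,a_h^t,b_h^t)\big]$$
satisfies $\|S\|^2_{(\Lambda_h^k)^{-1}}\le H^2(d\log K+14d^2\iota)\le16d^2H^2\iota$.

Let $\bar w=\theta_{j,h}+\int V_{j,h+1}\,d\mu_h$. Then $\langle\phi,\bar w\rangle=r_{j,h}+\mathbb P_hV_{j,h+1}$ and $\|\bar w\|\le H\sqrt d$. Moreover, $w_{j,h}-\bar w=(\Lambda_h^k)^{-1}(S-\bar w)$. Hence
$$|\langle\phi,w_{j,h}-\bar w\rangle|\le(4dH\sqrt\iota+H\sqrt d)\,\|\phi\|_{(\Lambda_h^k)^{-1}}\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}} .$$
Rounding changes the linear term by at most $1/K$ and the bonus by at most $\beta/K$. The clipping interval contains $r_{j,h}+\mathbb P_hV_{j,h+1}$. It follows that, pointwise,
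$$0\le Q_{j,h}-r_{j,h}-\mathbb P_hV_{j,h+1}\le2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}+4\beta/K.\tag{2}$$

By construction,
$$V_{l,h}(x)=\max_aQ_{l,h}(x,a,\tau_h(x,a)),\qquad V_{f,h}(x)=\max_bQ_{f,h}(x,\sigma_h(x),b).$$
Backward induction with the left side of (2) gives $V_{l,h}\ge V_{l,h}^{\pi_l,\tau}$ for every $\pi_l$, and $V_{f,h}\ge V_{f,h}^{\sigma,\pi_f}$ for every $\pi_f$. So the regret of player $j$ in episode $k$ is at most $\delta_1^k$, where
$$\delta_h^k=(V_{j,h}-V_{j,h}^{\sigma,\tau})(x_h^k)$$
is computed with the functions and policies in force in that episode.

Let $k'\le k$ be the last update. We have $\Lambda_h^k\succeq\Lambda_h^{k'}$ and $\det\Lambda_h^k\le2\det\Lambda_h^{k'}$. The eigenvalues of $(\Lambda_h^{k'})^{-1}\Lambda_h^k$ are thus at least 1 and have product at most 2, so $\Lambda_h^k\preceq2\Lambda_h^{k'}$. The right side of (2) now gives
$$\delta_h^k\le\delta_{h+1}^k+\zeta_h^k+2\sqrt2\,\beta\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}+4\beta/K .$$
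Here $\zeta_h^k$ is the conditional mean of $\delta_{h+1}^k\in[0,2H]$ minus its realized value.

By (S3) and a union bound over $j$ and $t$, with probability at least $1-p/2$ we have $\sum_{k\le t}\sum_h\zeta_h^k\le H\sqrt{2Ht\iota}$ for all $t$. By (S2) and Cauchy–Schwarz,
$$\sum_{k\le t}\delta_1^k\le H\sqrt{2Ht\iota}+4\beta H\sqrt{d\iota t}+4\beta H\le G\sqrt t.\qquad\blacksquare$$

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Write $\boldsymbol\omega=(\omega^1,\dots,\omega^H)$. The follower's algorithm may depend on $\boldsymbol\omega$. Put $g_h^k=g_{\omega^h}(a_h^k,b_h^k)$ if $x_h^k=\circ$, and $g_h^k=0$ otherwise.

Call $(k,h)$ a *hit* if $x_h^k=\circ$ and $a_h^k=\omega^h$. At a hit, $g_h^k=1$. A hit is *late* if at least $\nu$ hits occurred at the same step $h$ in earlier episodes. Let $X$ be the number of steps $h$ at which at least $\nu$ hits occur over the $K$ episodes.

**Step 1: the follower's regret.** The follower receives nonzero rewards only at $\circ$, and the probability of staying at $\circ$ does not depend on the actions. Its best response is therefore myopic.

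If $a=\omega^h$, all responses are equally good. Otherwise it can choose $i$ with $a_i\ne\omega_i^h$, and then $z$ so that $y=\omega_i^h$, which gives $g=0$. Consequently
$$\mathbb E\sum_{(k,h)\text{ not a hit}}(g_h^k)^2=4s^2\,\mathbb E\,\mathrm{Reg}_f\le H\nu.\tag{3}$$

**Step 2: the leader's information.** Let $\xi$ contain all randomness used by the leader, including shared randomness. Its actions and rewards are functions of $\xi$ and the states seen so far. Let $P_{\boldsymbol\omega}$ be the joint law of $\xi$ and all states.

Condition on $\xi$ and the states up to a visit $x_h^k=\circ$. The next state is $\circ$ with probability $1-1/H$, and $\pm$ with probability $(1\pm\psi)/(2H)$, where $\psi$ is the conditional mean of $\gamma g_h^k$.

Define a reference law $Q_{\boldsymbol\omega}$ by running the same leader algorithm with $\psi=\gamma$ at late hits and $\psi=0$ at all other visits to $\circ$. The two conditional laws agree at late hits and at the absorbing states. Elsewhere their KL divergence is at most their $\chi^2$ divergence, which is $\psi^2/H$.

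For fixed $\boldsymbol\omega$, being a late hit is determined by the conditioning variables. At most $H\nu$ hits are not late. The chain rule, Jensen's inequality and (3) give
$$\mathrm{KL}(P_{\boldsymbol\omega}\|Q_{\boldsymbol\omega})\le\frac{\gamma^2}H\,\mathbb E\sum_{(k,h)\text{ not a late hit}}(g_h^k)^2\le2\gamma^2\nu.\tag{4}$$
Now draw $\boldsymbol\omega$ uniformly from $\mathcal A^H$, and let $P$ and $Q$ be the resulting laws of $(\boldsymbol\omega,\xi,\text{states})$. Averaging (4) gives $\mathrm{KL}(P\|Q)\le2\gamma^2\nu$.

**Step 3: few passwords are found.** The law $Q$ can be simulated using only questions of the form "is $\omega^h=a$?". The simulator asks this question when $a$ is played for the $\nu$-th time at state $\circ$ and step $h$. It asks at most $K/\nu$ questions for each $h$, and $X$ is the number of positive answers.

Fix $\xi$ and the simulator's randomness. After the run, ask all remaining questions in a fixed order. Let $J_h\in[N]$ be the position of the positively answered question among those about $\omega^h$. The vector $(J_1,\dots,J_H)$ determines every answer in turn, hence every question, and hence $\boldsymbol\omega$. So $\boldsymbol\omega\mapsto(J_h)_h$ is a bijection from $\mathcal A^H$ to $[N]^H$. The $J_h$ are therefore independent and uniform.

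Put $\varepsilon=K/(\nu N)\le2^{-10}$, so that $e^\lambda=\varepsilon^{-1/2}$ and $\lambda\ge1$. Since $X\le\#\{h:J_h\le K/\nu\}$,
$$\mathbb E_Q\,e^{\lambda X}\le(1+\varepsilon e^\lambda)^H\le e^{H\sqrt\varepsilon}\le e^{H/32}.$$
By (S4) and (1),
$$\mathbb E_PX\le\frac{2\gamma^2\nu+H/32}\lambda\le\frac H{16}.\tag{5}$$

**Step 4: the leader's regret.** Suppose that the leader always plays the correct password. Against any follower, its mean reward at step $h$ is then $\gamma\,(1-(1-1/H)^{h-1})$. Summing over $h$ shows that its security value is at least
$$\gamma H(1-1/H)^H\ge\gamma H/4 .$$

In the actual interaction, its expected total reward is
$$\frac\gamma H\sum_{k,h}(H-h)\,\mathbb E\,g_h^k\le\gamma\,\mathbb E\sum_{k,h}|g_h^k| .$$
There are at most $H\nu+KX$ hits. By (3) and Cauchy–Schwarz, the other pairs $(k,h)$ contribute at most $\sqrt{KH\cdot H\nu}$ to the last expectation. Averaging over $\boldsymbol\omega$ and using (1) and (5), the expected total reward is at most
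$$\gamma HK\Big(\frac1{2^{10}}+\frac1{16}+\frac1{32}\Big)\le\frac{\gamma HK}8 .$$
The average regret against the security value is thus at least $\gamma HK/8$, and some $\boldsymbol\omega$ attains at least the average. $\blacksquare$

### B.2 Choice of parameters

A best response earns at least the security value, so Lemma 1 also bounds $\mathbb E\,\mathrm{Reg}_l$ from below. It remains to check (1) and $\gamma s\le1/2$ in each case. We take $c$ sufficiently small. Note that $R/H\ge2$ and $K\ge H/c$.

**(i)** Take $q=2$, $\nu=\lceil\max\{4R/H,\ 2^{10}K/N\}\rceil$ and $\gamma=\sqrt{H/(64\nu)}$.

The hypotheses $R\le cHK$ and $N\ge1/c$ give $\nu\le K/2^{10}$. Since $\lambda\ge1$, condition (1) holds. Also $\nu\ge4H$, so $\gamma\le1/16$. Lemma 1 gives the bound $H^{3/2}K/(64\sqrt\nu)$, which is (i).

**(ii)** Take $q=2$, $\nu=\lceil4R/H\rceil$ and $\gamma=\sqrt{mH/(384\nu)}$.

Since $N\ge K^2$, we have $2^{10}K/N\le1\le\nu$ and $\lambda\ge\frac m4\log2\ge m/6$. As before, $\nu\le K/2^{10}$, so (1) holds. The hypothesis $R\ge mH^2$ gives $\gamma\le1/2$. Lemma 1 and $m\ge d/8$ give (ii).

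**(iii)** Put $Z=HK/R$, so that $1/c\le Z\le K$. Take
$$q=\big\lceil(2^{10}Z)^{1/(m+2)}\big\rceil,\qquad\nu=\lceil4s^2R/H\rceil,\qquad\gamma=\sqrt{H/(64\nu)} .$$
We have $q/2\le s\le(2^{10}Z)^{1/(m+2)}$. Hence
$$\nu N\ge q^{m+2}R/H\ge2^{10}K,\qquad\nu\le5s^2R/H\le5\cdot2^{20/3}Z^{-1/3}K\le K/2^{10}.$$
So (1) holds. Also $\gamma s\le H/(16\sqrt R)\le1/16$. Lemma 1 gives a bound of at least
$$\frac{H^2K}{64\sqrt5\,s\sqrt R},\qquad\text{where }s\le2^{10/3}Z^{1/(m+2)} .$$
Finally, $|\mathcal A||\mathcal B|\le mq^{m+1}\le m2^{m+11}K$. $\blacksquare$

## C Proof of Theorem 2

Note that $M\le9d^2H^2\iota^2$. If $n<M$, then $7GK/\sqrt n\ge2HK$. In that case the leader may play any fixed deterministic policy while the follower performs a solo run. Assume from now on that $n\ge M$, so that $L\ge n/(2M)$. Write $v_k=V_l^{\pi^k}$.

### C.1 Proof of Lemma 3

The differences $Y_k-v_k$ form a martingale difference sequence, and $|Y_k|\le H$. By (S3) and a union bound over intervals, with probability at least $1-2K^2e^{-2\iota}\ge1-p$,
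$$\Big|\sum_{k\in I}(Y_k-v_k)\Big|<2H\sqrt{|I|\iota}\qquad\text{for every nonempty interval }I\subseteq[K].\tag{6}$$

Give each of the three runs of Algorithm 1 its own independent stream of transition randomness. Apply Lemma 2(a) to the uninterrupted $K$-episode run generated by each stream, conditioning on $\sigma^*$ for the second run. The actual runs in Phases 1 and 2 are prefixes of these. By Lemma 2(c), the same is true in Phase 3 as long as no bit is decoded wrongly.

We work on the intersection of these three events and (6), which has probability at least $1-4p$.

**(a)** Consider an interval $I$ of Phase 1, on which the policy pair has leader value $v$. By (6), its score lies in $[v-4H\sqrt{\iota/|I|},\,v]$. In particular, $\underline v\le V_l^{\sigma^*,\tau^*}$.

The optimal value of the solo run in Phase 1 is $V^+$, and there are at most $2dH\iota$ intervals. Since $\underline v$ is the highest score,
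$$n(V^+-\underline v)\le\sum_{k\le n}(V^+-v_k)+4H\sum_I\sqrt{|I|\iota}\le G\sqrt n+4H\iota\sqrt{2dHn}\le2G\sqrt n .$$

**(b)** By (6), every interval of length at most $L$ satisfies $|D(I)-\bar D(I)|<\Delta$. Thus $\bar D(I^*)>2\Delta$.

A slot that carries 1 uses the same policy pairs as $I^*$. It has $\bar D=\bar D(I^*)>2\Delta$, and hence $D>\Delta$. A slot that carries 0 has $\bar D\le0$ by (a), and hence $D<\Delta$. Both are decoded correctly.

**(c)** One episode raises the deficit by at most $2H\le\Delta$. By the stopping rule, every played prefix of a block has $D\le4\Delta$, and hence $\bar D\le5\Delta$. A prefix of a slot carrying 1 has the same $\bar D$ as the corresponding prefix of $I^*$. A prefix of a slot carrying 0 has $\bar D\le0$. $\blacksquare$

### C.2 Regret for Leader

The leader's regret in any episode is at most $V^+-v_k$. Phase 1 therefore contributes at most $G\sqrt n$.

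There are at most $\lceil K/L\rceil$ blocks and at most $M\le K/L$ slots. By Lemma 3, the blocks and slots together contribute at most
$$K(V^+-\underline v)+5\Delta\cdot\frac{3K}L\le\frac{2GK}{\sqrt n}+30HK\sqrt{\frac{2M\iota}n}\le\frac{5GK}{\sqrt n}.$$

The remaining episodes form the run of Algorithm 1 in Phase 3 and contribute at most $G\sqrt K$. Since $n\le K$, the total is at most $7GK/\sqrt n$.

### C.3 Regret for Follower

Phase 1 has $n$ episodes, and the slots have at most $ML\le n$ episodes. Together they contribute at most $4Hn$.

In Phase 2 the leader's policy is fixed, so the follower's regret is that of its solo run. This is at most $G\sqrt K$. The run in Phase 3 contributes at most $G\sqrt K$. $\blacksquare$

## D Proof of Theorem 3

Run Algorithm 1 on the original game.

Suppose first that the leader sees the follower's rewards. In the induction proving Lemma 2(c), it can then compute $\tilde w_{f,h}$ itself. Both regrets are at most $G\sqrt K$.

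Suppose instead that it sees the follower's actions. If $|\mathcal B|=1$, the policies do not depend on $\tilde w_{f,h}$ and nothing has to be sent. Otherwise the players pause at each update, and the follower uses two fixed actions to send one bit per step. The length of each message is a multiple of $H$, so the pauses take at most $M/H$ episodes in total. They add at most
$$\min\{2HK,2M\}\le2\sqrt{HKM}\le G\sqrt K$$
to each regret. $\blacksquare$

## E Supporting Results

In (S1) and (S2), $\|\phi_t\|\le1$ and $\Lambda_k=I+\sum_{t<k}\phi_t\phi_t^\top$.

**(S1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\phi_t$ be predictable, and let $\eta_t$ be conditionally mean-zero and $B$-sub-Gaussian. With probability at least $1-\delta$, for all $k$,
$$\Big\|\sum_{t<k}\phi_t\eta_t\Big\|^2_{\Lambda_k^{-1}}\le B^2\big(\log\det\Lambda_k+2\log(1/\delta)\big).$$

**(S2)** (Abbasi-Yadkori et al., 2011, Lemma 11.) $\sum_{k\le t}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+t)$.

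**(S3)** (Azuma–Hoeffding.) A martingale difference that conditionally lies in an interval of length $2B$ is conditionally $B$-sub-Gaussian. A sum of $t$ such differences is at least $x>0$ with probability at most $\exp(-x^2/(2B^2t))$.

**(S4)** (Donsker–Varadhan.) For bounded $F$, $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

**(S5)** (Auer et al., 2002, proof of Theorem 5.1.) Every algorithm has expected regret $\Omega(\sqrt K)$ over $K$ rounds on some two-armed Bernoulli bandit.

## F Proof of Corollaries 1 and 2

**Corollary 1.** For sufficiency, apply Theorem 2 with $n=\lceil K^{\rho_f}\rceil$ and $p=1/(8K)$. The failure event adds at most $H$ to each expected regret. The resulting exponents are $1-\rho_f/2\le\rho_l$ for the leader and $\max\{\rho_f,1/2\}=\rho_f$ for the follower.

For necessity, note that a two-armed Bernoulli bandit for either player is a linear MDP with $H=2$ and one-hot features. The other player has one action, and the bandit's outcome is the second state. By (S5), $\rho_l,\rho_f\ge1/2$. This also settles the case $\rho_f=1$.

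Suppose that $\rho_f<1$. Fix $m$, take $H=2$, and fix $\varepsilon>0$ with $\rho_f+\varepsilon<1$. Apply Theorem 1(iii) with $R=K^{\rho_f+\varepsilon}$. Since $\log(|\mathcal A||\mathcal B|)=O_m(\log K)$, the guarantee in Definition 1 gives $\mathbb E\,\mathrm{Reg}_f\le R$ for all large $K$. Therefore
$$\rho_l\ge1-\frac{\rho_f+\varepsilon}2-\frac1{m+2}.$$
Let $m\to\infty$ and $\varepsilon\to0$. $\blacksquare$

**Corollary 2.** At least $K-2n\ge K/2$ episodes are eligible, and $n\ge K/8$. By Appendix C.2, the leader's average regret over the eligible episodes is at most $14G/\sqrt n\le40G/\sqrt K$. By Appendix C.3, the follower's is at most $4G/\sqrt K$. The gain from any fixed deviation is at most the deviating player's average regret. $\blacksquare$
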